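\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E\,}
\newcommand{\Prob}{\mathbb P}
\newcommand{\nullv}{{\bf 0}}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\vol}{{\rm vol}\,}
\newcommand{\sv}{\varsigma}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\excC}[2]{{\rm exc}_C\left(#1,#2\right)}
\newcommand{\Inc}[2]{{\rm Inc}(#1,#2)}
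\newcommand{\HS}[1]{\|#1\|_{\rm HS}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title[On the gap between covering and set-covering]{On the gap between
covering and set-covering for mappings ordered by a generating cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A multivalued mapping is set-covering if a whole enlargement of each of
its values lies in a single nearby value. For epigraphical mappings and
everywhere defined convex processes this requires a cone with interior
points, and already for the orthant of the Euclidean space $\R^m$ it
divides the covering rate by $\sqrt m$. Here the cone is only assumed to
be generating, with constant $\kappa$. It is proved that, if a fraction
$\epsilon$ of the volume of the enlarging Euclidean ball is discarded,
then the rate is divided by at most $80\kappa^2\sqrt{\log(3m/\epsilon)}$.
The order $\sqrt{\log m}$ is optimal. The underlying estimate is
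dimension-free. It also shows that a randomly rotated set is covered at
a mean cost bounded by a multiple of $\kappa^2$ times its Gaussian width.
For sets in arbitrary position in a Hilbert space, the cost is governed
by Hilbert--Schmidt ellipsoids, and this is sharp for every generating
cone with empty interior. Set-inclusions, chance constraints and exact
penalization are treated as applications.
\end{abstract}

\maketitle


\section{Introduction and preliminaries}

An open mapping principle contains two quantifiers: for every target
close to a known value, there is a point close to the known argument at
which the target is attained. In the Banach--Schauder theorem, in its
extension to convex processes \cite{Robi72} and in the nonlinear theory
of covering and metric regularity (see \cite{Arut07,DonRoc14}), the point
is free to depend on the target. Such freedom is missing when a decision
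must be taken before the target is known, as happens in robust
optimization \cite{BeElNe09}. The property obtained by exchanging the
quantifiers was introduced by A. Uderzo \cite{Uder15}. A multifunction
$\Psi:X\rightrightarrows Y$ between metric spaces is {\it set-covering}
with constant $\alpha$ if, for all $x\in X$ and $r>0$, the entire
$\alpha r$-enlargement of $\Psi(x)$ is contained in one value $\Psi(u)$
with $d(u,x)\le r$. As shown in \cite{Uder15}, this yields solvability,
error bounds and exact penalties for inclusions
$\Phi(x)\subseteq\Psi(x)$.

The exchange has a price. Two principal classes of examples in
\cite{Uder15} are the epigraphical mappings $f+C$ and the everywhere
defined convex processes $\Theta$, for which the relevant cone is
$C=\Theta(\nullv)$. In both classes set-covering forces
$\inte C\ne\varnothing$, which excludes the positive cones of $\ell_2$
and $L^2$. The problem of avoiding the interior of the cone in the theory
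of set-inclusions is raised in \cite[Section 5]{Uder20}. In finite
dimension the same obstacle is quantitative. The mapping
$x\mapsto x+\R^m_+$ is covering with constant $1$ for the Euclidean norm,
whereas its best set-covering constant is $1/\sqrt m$.

The purpose of this paper is to measure how much of the set-covering
behaviour survives if $C$ is merely generating. In quantitative terms,
each single vector $y$ is assumed to lie in an order interval $[-v,v]$
with $|v|\le\kappa|y|$. Every self-dual cone has this property with
$\kappa=1$. The main result (Theorems \ref{thm:main} and
\ref{thm:almost}) is that the loss of $\sqrt m$ is caused by a negligible
part of the ball. For every such cone in $\R^m$, one order interval
$[-v,v]$ with
$$
   |v|\le 80\,\kappa^2\sqrt{\log(3m/\epsilon)}
$$
contains a fraction $1-\epsilon$ of the volume of the Euclidean unit
ball. Hence, in the two classes above, the quantifiers can be exchanged
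for almost all targets at a logarithmic price. The orthant shows that
$\sqrt{\log m}$ is the right order. No optimality is claimed for the
power of $\kappa$.

For a general set $S$ of targets, the answer depends on its position.
After a random rotation, the norm of $v$ is controlled by the Gaussian
width of $S$, with no dependence on $m$, and again the orthant is
extremal up to a factor depending on $\kappa$ (Theorem \ref{thm:width}).
In an arbitrary position it is controlled by the smallest
Hilbert--Schmidt ellipsoid containing $S$, and every generating cone with
empty interior in a Hilbert space is extremal in the same sense (Theorem
\ref{thm:ellips}). For $k$ orthonormal vectors these two quantities have
order $\sqrt{\log k}$ and $\sqrt k$, respectively.

Logarithmic bounds of this kind are known for particular cones. For the
orthant they follow from a union bound. For the semidefinite cone they
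belong to the theory of chance constrained matrix inequalities of
A. Nemirovski \cite{Nemi07} and A.M.-C. So \cite{So11}, which uses the
matrix structure and, unlike the present results, adapts to the
covariance of the noise. For general convex sets, the closest results are
M. Rudelson's comparison of a convex body with its difference body
\cite{Rude00} and the polylogarithmic mean norm estimate of P. Bizeul and
B. Klartag \cite{BizKla25}. There the body is first placed in a suitable
linear position, while here the Euclidean structure is prescribed. No
earlier estimate like Theorem \ref{thm:main} seems to be available, even
for general self-dual cones.

The tools are borrowed. They are Kirszbraun's extension argument
\cite{Kirs34}, the Gaussian inequality of B. Maurey and G. Pisier
\cite{Pisi86}, a matrix moment inequality in the line of
\cite{Lust86,HuaTro21} and M. Talagrand's majorizing measure theorem
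\cite{Tala87}. The idea that Gaussian smoothing shrinks a bounded odd
function up to a logarithmic factor comes from Pisier's work on
$K$-convexity (see \cite{Pisi89}). The new step is to apply it to the
derivative of an ``absolute value'' associated with the cone. A Gaussian
vector is thereby bounded, in the order, by a fixed vector plus a random
vector which is essentially half as large, and the latter can be
absorbed.

The remainder of this section fixes the notation and collects the
probabilistic lemmas. Section \ref{Sect:2} contains the covering
theorems, together with the examples which delimit them. In Section
\ref{Sect:3} they are applied to set-inclusion points, to chance
constraints and to exact penalization.

Throughout, $(X,d)$ is a metric space, with closed balls $\ball{x}{r}$,
and $\Y$ is a real Hilbert space, with norm $|\cdot|$. The space $\R^m$
is always Euclidean. The closed unit ball of a normed space is denoted by
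$\B$. For an operator $T$, the symbols $\|T\|$, $\HS{T}$ and $\sv_i(T)$
stand for its norm, its Hilbert--Schmidt norm and its singular values,
and $\preceq$ is the order of symmetric operators. Multifunctions have
nonempty values, except in Example \ref{ex:domain}, and their Lipschitz
continuity refers to the Hausdorff distance. The letter $C$ denotes a
closed convex cone in $\Y$, not necessarily pointed. One writes $y\le v$
if $v-y\in C$, and
$$
  [-v,v]=\{y\in\Y:\ v\pm y\in C\},\qquad
  C^*=\{a\in\Y:\ \scal{a}{c}\ge 0,\ \forall c\in C\}.
$$
The set $[-v,v]$ is closed, convex and symmetric, and it is nonempty
exactly when $v\in C$. Finally, $g$ and $g'$ are independent standard
Gaussian vectors in $\R^m$. Given $\sigma>0$, an integrable random vector
$\xi$ in $\R^m$ is called {\it $\sigma$-dominated} if
$$
   \E\varphi(\xi)\le\E\varphi(\sigma g/\sqrt m)
   \quad\hbox{for every convex Lipschitz }\varphi:\R^m\to\R .
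$$
Note that $\E|g/\sqrt m|^2=1$, and that $-\xi$ is $\sigma$-dominated
along with $\xi$.

\begin{remark}\label{rem:dom}
(i) If $A$ is an $m\times m$ matrix with $\|A\|\le\sigma$, then
$\E\varphi(Ag)\le\E\varphi(\sigma g)$ for every convex Lipschitz
$\varphi$. This follows from Jensen's inequality, because
$Ag+(\sigma^2I-AA^T)^{1/2}g'$ has the law of $\sigma g$. Thus
$Ag/\sqrt m$ is $\sigma$-dominated.

(ii) A rotation invariant random vector $\zeta$ with $|\zeta|\le r$ is
$2r$-dominated. Indeed, write $g/\sqrt m=R\theta$, with $\theta$ uniform
on the unit sphere and independent of $R\ge 0$. From $\E R^2=1$,
$\E R^4\le 3$ and H\"older's inequality one gets $\E R\ge 3^{-1/2}>1/2$.
The function $\psi(t)=\E\varphi(t\theta)$ is convex and even, hence
nondecreasing for $t\ge 0$. Therefore
$\E\varphi(\zeta)\le\psi(r)\le\psi(2r\E R)\le\E\psi(2rR)$.
\end{remark}

The first lemma is the Maurey--Pisier inequality \cite{Pisi86}.

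\begin{lemma}\label{lem:MP}
Let $W:\R^m\to\R^m$ be of class $C^1$, with bounded derivative and
$\E W(g)=\nullv$. Then, for every convex Lipschitz $\varphi$,
$$
   \E\varphi(W(g))\le\E\varphi\Big({\pi\over 2}DW(g)g'\Big).
$$
\end{lemma}

\begin{proof}
By Jensen's inequality, $\E\varphi(W(g))\le\E\varphi(W(g)-W(g'))$.
With $g_t=g\sin t+g'\cos t$ one has
$W(g)-W(g')=\int_0^{\pi/2}DW(g_t)\dot g_t\,dt$. Since $(g_t,\dot g_t)$
has the law of $(g,g')$ for every $t$, a second use of Jensen's
inequality gives the assertion.
\end{proof}

The second lemma says that smoothing a bounded matrix function of mean
zero makes most of its singular values small. Its proof is the trace
moment computation familiar from matrix concentration (compare
\cite{HuaTro21}).

\begin{lemma}\label{lem:matrix}
Let $A:\R^m\to\R^{m\times m}$ be Borel measurable, with $\|A(z)\|\le 1$
for all $z$ and $\E A(g)=0$. For $\rho\in(0,1)$ put
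$$
   A_\rho(z)=\E A\big(\rho z+\sqrt{1-\rho^2}\,g\big),\qquad
   \tau=-\log(1-\rho^2).
$$
Then
$$
   \E\sum_{i=1}^m\exp\Big({\sv_i(A_\rho(g))^2\over 4\tau}\Big)
   \le\sqrt 2\,m .
$$
\end{lemma}

\begin{proof}
Consider the symmetric matrices of order $2m$
$$
  \tilde A=\begin{pmatrix}0&A\\ A^T&0\end{pmatrix},\qquad
  P(t,z)=\E\tilde A(z+\sqrt{1-t}\,g),\quad 0\le t\le\rho^2 .
$$
The function $P$ is smooth, with bounded derivatives. It satisfies
$\partial_tP+{1\over 2}\sum_k\partial_k^2P=0$ and $P(0,\nullv)=0$.
Moreover,
$$
  \Gamma_k:=\partial_kP
  =(1-t)^{-1/2}\,\E\big[g_k\tilde A(z+\sqrt{1-t}\,g)\big].
$$
The coordinates $g_k$ are orthonormal in $L^2$. So Bessel's inequality
gives $\sum_k|\Gamma_kh|^2\le|h|^2/(1-t)$ for all $h\in\R^{2m}$, that is
\begin{equation}\label{in:Bessel}
   \sum_k\Gamma_k^2\preceq(1-t)^{-1}I .
\end{equation}
For integers $q\ge 0$ let $\phi_q(t)=\E\tr P(t,\sqrt t\,g)^{2q}$. If
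$q\ge 1$, then $\phi_q(0)=0$. Gaussian integration by parts and the
equation for $P$ yield
$$
  \phi_q'(t)=q\,\E\sum_k\sum_{j=0}^{2q-2}
  \tr\big(P^j\Gamma_kP^{2q-2-j}\Gamma_k\big),
$$
all matrices being evaluated at $(t,\sqrt t\,g)$. In an orthonormal basis
of eigenvectors of $P$, with eigenvalues $p_a$, the last trace equals
$\sum_{a,b}p_a^jp_b^{2q-2-j}(\Gamma_k)_{ab}^2$. By the weighted
arithmetic-geometric mean inequality and the symmetry of $\Gamma_k$, it
is at most $\tr(P^{2q-2}\Gamma_k^2)$. Hence, by $(\ref{in:Bessel})$,
$$
   \phi_q'(t)\le{q(2q-1)\over 1-t}\,\phi_{q-1}(t).
$$
As $\phi_0=2m$, induction gives
$\phi_q(t)\le 2m\,(2q-1)!!\,(-\log(1-t))^q$. The eigenvalues of
$P(\rho^2,\rho z)$ are $\pm\sv_i(A_\rho(z))$. It follows that
$$
  \E\sum_i\sv_i(A_\rho(g))^{2q}\le m\,\E(\sqrt\tau\,g_1)^{2q},
  \quad\forall q\ge 0 .
$$
It remains to sum the exponential series and to use
$\E\exp(g_1^2/4)=\sqrt 2$.
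\end{proof}


\section{Covering mappings ordered by a generating cone}\label{Sect:2}

The assumption made on the cone concerns one vector at a time.

\begin{definition}
The cone $C$ is {\it generating with constant} $\kappa\ge 1$ if for every
$y\in\Y$ there is $v\in C$ such that $y\in[-v,v]$ and $|v|\le\kappa|y|$.
\end{definition}

Such a constant exists if and only if $C-C=\Y$ (see
\cite{Ando62,JeuMes14}).

\begin{example}
If $C^*\subseteq C$, then $C$ is generating with constant $1$. Indeed,
Moreau's decomposition gives $y=y_1-y_2$, with $y_1\in C$ and
$y_2\in C^*$ orthogonal, and one can take $v=y_1+y_2$. This applies to all
self-dual cones, including the positive cones of $\ell_2$, of $L^2$ and
of the symmetric Hilbert--Schmidt operators on $\ell_2$.
\end{example}

The mappings to be studied are the following ones.

\begin{definition}
A multifunction $\Psi:X\rightrightarrows\Y$ is {\it $C$-covering} with
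constant $\alpha>0$ if
\begin{equation}\label{in:Ccov}
  \forall x\in X,\ \forall v\in\Y\ \ \exists u\in\ball{x}{|v|/\alpha}
  \hbox{ such that }\Psi(x)-v+C\subseteq\Psi(u).
\end{equation}
\end{definition}

For the two classes mentioned in the introduction, this property follows
from conventional covering.

\begin{example}(Epigraphical mappings)
Let $f:X\to\Y$ be covering with constant $\alpha$, that is
$f(\ball{x}{r})\supseteq\ball{f(x)}{\alpha r}$ for all $x$ and $r$. Then
$f+C$ is $C$-covering with constant $\alpha$, as one sees by solving
$f(u)=f(x)-v$.
\end{example}

Recall that a closed convex process is a multifunction whose graph is a
closed convex cone.

\begin{proposition}\label{pro:process}
Let $\X$ be a Banach space, let $\Theta:\X\rightrightarrows\Y$ be an
everywhere defined closed convex process and put $C=\Theta(\nullv)$. The
following conditions are equivalent:
\begin{enumerate}
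\item[(i)] any two points of $\Y$ lie in a common value of $\Theta$;
\item[(ii)] there is $\alpha>0$ such that
\begin{equation}\label{in:twopoint}
  \forall y\in\Y\ \ \exists u\in\X:\quad\|u\|\le|y|/\alpha,\quad
  \{y,-y\}\subseteq\Theta(u);
\end{equation}
\item[(iii)] $\Theta$ is onto and $C$ is generating.
\end{enumerate}
If $(\ref{in:twopoint})$ holds and $l$ is a Lipschitz constant of
$\Theta$, then $\Theta$ is $C$-covering with constant $\alpha$, and $C$
is generating with constant $\max\{1,l/\alpha\}$.
\end{proposition}

\begin{proof}
By \cite{Robi72}, a closed convex process between Banach spaces is
covering if it is onto, and Lipschitz if it is everywhere defined. In
particular, $l$ exists. Under (i), the closed convex process
$u\mapsto\Theta(u)\cap(-\Theta(u))$ is onto, which gives (ii).

Assume (ii). Given $y$ and the corresponding $u$, choose
$v\in\Theta(-u)$ with $|v|\le l\|u\|$. Then
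$v\pm y\in\Theta(-u)+\Theta(u)\subseteq C$ and $|v|\le l|y|/\alpha$.
Besides, $\Theta(x)-y+C\subseteq\Theta(x+u)$ for every $x$. This proves
(iii) and the last assertion.

Assume (iii) and take $y_1,y_2\in\Y$. There is $v$ with $y_1+v$ and
$y_2+v$ in $C$. Any value of $\Theta$ containing $-v$ contains both
points.
\end{proof}

If $\Psi$ is $C$-covering with constant $\alpha$ and $S\subseteq[-v,v]$,
then $S\subseteq-v+C$, and so
\begin{equation}\label{in:link}
  \forall x\in X\ \ \exists u\in\ball{x}{|v|/\alpha}
  \hbox{ such that }\Psi(x)+S\subseteq\Psi(u).
\end{equation}
The cost of covering a nonempty set $S$ by a single value is therefore
measured by
$$
   \nu_C(S)=\inf\{|v|:\ S\subseteq[-v,v]\}\in[0,+\infty].
$$
This quantity is monotone, positively homogeneous and subadditive under
Minkowski addition. Set-covering corresponds to $S=\B$.

To estimate $\nu_C$ one needs a substitute for the absolute value of a
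vector lattice. A continuous one is provided by \cite{JeuMes14}. In a
Hilbert space, the usual proof of Kirszbraun's theorem
\cite{Kirs34,Mint70} can be run inside a convex graph and gives a
Lipschitz one (see \cite{Cios24} for another use of that proof under
convex constraints). The lemma serves only as a tool.

\begin{lemma}\label{lem:abs}
If $C$ is generating with constant $\kappa$, there is an even mapping
$s:\Y\to C$, Lipschitz with constant $\kappa$, such that
$s(\nullv)=\nullv$ and $y\in[-s(y),s(y)]$ for all $y\in\Y$.
\end{lemma}

\begin{proof}
The multifunction $M(y)=\{v:\ v\pm y\in C\}$ is a closed convex process.
By Zorn's lemma it has a maximal partial selection $s_0$ which is
Lipschitz with constant $\kappa$ and vanishes at $\nullv$. Fix $y\in\Y$,
take $y_1,\dots,y_N$ in the domain of $s_0$ and put $v_i=s_0(y_i)$.

Given a probability vector $\mu$, let $y_\mu=\sum\mu_iy_i$ and
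$v_\mu=\sum\mu_iv_i\in M(y_\mu)$. Adding to $v_\mu$ a suitable element of
$M(y-y_\mu)$, one finds $v\in M(y)$ with
$|v-v_\mu|\le\kappa|y-y_\mu|$. Then
\begin{align*}
 \sum_i\mu_i|v-v_i|^2
 &=|v-v_\mu|^2+{1\over 2}\sum_{i,j}\mu_i\mu_j|v_i-v_j|^2\\
 &\le\kappa^2\Big(|y-y_\mu|^2
     +{1\over 2}\sum_{i,j}\mu_i\mu_j|y_i-y_j|^2\Big)
 =\kappa^2\sum_i\mu_i|y-y_i|^2 .
\end{align*}
As $\mu$ varies, these points $v$ stay in a weakly compact convex subset
of $M(y)$. The minimax theorem gives one $v\in M(y)$ with
$|v-v_i|\le\kappa|y-y_i|$ for all $i$. By weak compactness of balls, the
same can be achieved for all points of the domain of $s_0$ at once.
Maximality forces $s_0$ to be defined at $y$, hence everywhere. Since
$M(-y)=M(y)$, one can take $s(y)=(s_0(y)+s_0(-y))/2$.
\end{proof}

Sets in arbitrary position are examined first. Define
$$
   h(S)=\inf\{\HS{T}:\ T:\ell_2\to\Y\hbox{ linear},\
   S\subseteq T(\B)\}.
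$$
Assertion (i) below is a dual form of the classical fact that
Hilbert--Schmidt operators are absolutely summing, with the same Gaussian
proof (see \cite{DiJaTo95}). The semidefinite program used for (ii) is
the one of quantum state discrimination \cite{YuKeLa75}.

\begin{theorem}\label{thm:ellips}
Let $C\subseteq\Y$ be generating with constant $\kappa$ and let
$S\subseteq\Y$ be nonempty.
\begin{enumerate}
\item[(i)] One has $\nu_C(S)\le\sqrt{\pi/2}\,\kappa\,h(S)$.
\item[(ii)] If $\inte C=\varnothing$, then $\sup_U\nu_C(US)\ge h(S)$,
where $U$ ranges over the orthogonal operators of $\Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $T:\ell_2\to\Y$ be Hilbert--Schmidt. Put $Z=\sum_ig_iTe_i$, where
$(e_i)$ is the standard basis and the $g_i$ are independent standard
Gaussian variables. Then $\E|Z|^2=\HS{T}^2$. For a unit vector
$a\in\ell_2$ let $\eta$ be the sign of $\sum_ia_ig_i$. Since
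$\E\eta g_i=\sqrt{2/\pi}\,a_i$, one has $Ta=\sqrt{\pi/2}\,\E\eta Z$.
Taking expectations in $s(Z)\pm\eta Z\in C$ and using convexity, one
obtains
\begin{equation}\label{in:ellips}
   T(\B)\subseteq\sqrt{\pi/2}\,[-\E s(Z),\E s(Z)].
\end{equation}
Finally, $|\E s(Z)|\le\kappa\HS{T}$.

(ii) Observe first that $C^*$ contains almost orthonormal systems of any
length. Indeed, let unit vectors $a_1,\dots,a_k$ and $\eta>0$ be given,
and choose $v\in C$ with all $a_i\in[-v,v]$. There is $y\notin C$ with
$|y-v|<\eta$, and hence a unit vector $a\in C^*$ with $\scal{a}{y}<0$.
Then $|\scal{a}{a_i}|\le\scal{a}{v}<\eta$ for all $i$. Consequently, for
any $N$ and $\eta>0$ there are $a_1,\dots,a_N\in C^*$ and orthonormal
vectors $b_1,\dots,b_N$ with $|a_i-b_i|\le\eta$. In particular, $\Y$ is
infinite-dimensional.

Suppose that $\Lambda=\sup_U\nu_C(US)$ is finite. Take
$y_1,\dots,y_N\in S$ and let $H$ be their span. For symmetric operators
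on $H$, semidefinite programming duality gives
$$
 p:=\min\{\tr P:\ y_i\otimes y_i\preceq P,\ \forall i\}
 =\max\Big\{\sum_i\scal{Z_iy_i}{y_i}:\ 0\preceq Z_i,\ \sum_iZ_i=I\Big\},
$$
both programs being strictly feasible. For optimal $Z_i$ put
$f_i=Z_iy_i/\scal{Z_iy_i}{y_i}^{1/2}$, with $f_i=\nullv$ if the
denominator vanishes. Then $\sum_i\scal{f_i}{y_i}^2=p$, and
$f_i\otimes f_i\preceq Z_i$ by the Cauchy--Schwarz inequality. Thus
$Vy=\sum_i\scal{y}{f_i}b_i$ defines a contraction from $H$ into $\Y$. Let
$J$ map $H$ isometrically into the orthogonal complement of the $b_i$.
The isometry $V+J(I-V^*V)^{1/2}$ extends to an orthogonal operator $U$ of
$\Y$, and $\scal{Uy}{b_i}=\scal{y}{f_i}$ for $y\in H$.

Choose $v$ with $US\subseteq[-v,v]$ and $|v|\le\Lambda+\eta$. From
$|\scal{Uy_i}{a_i}|\le\scal{v}{a_i}$ it follows that
$$
   |\scal{f_i}{y_i}|\le|\scal{v}{b_i}|+\eta(|v|+|y_i|).
$$
Summing the squares and letting $\eta\to 0$, one gets $p\le\Lambda^2$.

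So each finite set $F\subseteq S$ admits a positive operator $P_F$ on
$\Y$ with $\tr P_F\le\Lambda^2$ and $y\otimes y\preceq P_F$ for $y\in F$.
A cluster point $P$ of the net $(P_F)$ in the weak operator topology has
$\tr P\le\Lambda^2$ and $y\otimes y\preceq P$ for all $y\in S$. The
latter means that $S\subseteq P^{1/2}(\B)$, whence $h(S)\le\Lambda$.
\end{proof}

In $\R^m$, assertion (i) gives $\nu_C(\B)\le\kappa\sqrt{\pi m/2}$, while
$\nu_C(\B)=\sqrt m$ for the orthant. The main result of the paper shows
that a typical point of the ball is much cheaper, and that one vector
serves for all typical points.

\begin{theorem}\label{thm:main}
Let $C\subseteq\R^m$ be generating with constant $\kappa$. There exists
$\bar v\in C$, with $|\bar v|\le 20\kappa^2$, such that for every
$\sigma$-dominated random vector $\xi$ and every $\lambda\ge 1$
\begin{equation}\label{in:mean}
   \E\dist{\xi}{\sigma\lambda\bar v-C}\le\sigma\exp(-\lambda^2)
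\end{equation}
and
\begin{equation}\label{in:prob}
   \Prob\big(\xi\notin 2\sigma\lambda[-\bar v,\bar v]\big)
   \le 2\sqrt m\,\exp(-\lambda^2).
\end{equation}
\end{theorem}

\begin{proof}
Let $s$ be as in Lemma \ref{lem:abs} and define
$$
   v_0=\E s(g)\in C,\qquad \bar v={20\kappa\over\sqrt m}\,v_0 .
$$
Since $|v_0|\le\kappa\sqrt m$, one has $|\bar v|\le 20\kappa^2$. Fix
$\lambda\ge 1$ and put
$$
   \rho={1\over 10\kappa\lambda},\qquad G=\rho^{-1}v_0-C,\qquad
   \delta=\E\dist{g}{2G}<+\infty .
$$
As $2G=\sqrt m\,(\lambda\bar v-C)$ and the distance from a convex set is
a convex Lipschitz function, inequality $(\ref{in:mean})$ will follow
from
\begin{equation}\label{in:goal}
   \delta\le\sqrt m\,\exp(-\lambda^2).
\end{equation}

{\it Step 1: smoothing the absolute value.} Consider the smooth mapping
$$
   W(z)=\rho^{-1}\Big(\E s\big(\rho z+\sqrt{1-\rho^2}\,g\big)-v_0\Big).
$$
It satisfies $\E W(g)=\nullv$, because $\rho g'+\sqrt{1-\rho^2}\,g$ is a
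standard Gaussian vector. Averaging the relation $s(y)-y\in C$ over
$y=\rho z+\sqrt{1-\rho^2}\,g$ gives $\rho W(z)+v_0-\rho z\in C$, that is
$z-W(z)\in G$. Since $G+G=2G$, it follows that
\begin{equation}\label{in:reduce}
   \dist{z}{2G}\le\dist{W(z)}{G},\quad\forall z\in\R^m .
\end{equation}

{\it Step 2: the derivative of $W$ is mostly small.} By Rademacher's
theorem, $s$ is differentiable almost everywhere. Put $A=Ds/\kappa$ where
the derivative exists, and $A=0$ elsewhere. Then $\|A\|\le 1$. As $s$ is
even, $A$ is odd, so that $\E A(g)=0$. In the notation of Lemma
\ref{lem:matrix}, $DW=\kappa A_\rho$. Since $\rho\le 1/10$, one has
$\tau\le\rho^2/(1-\rho^2)\le 1/(99\kappa^2\lambda^2)$, and hence
$\pi^2\kappa^2\tau\le 1/(10\lambda^2)$. By that lemma, the singular
values $\sv_i$ of ${\pi\over 2}DW(g)$ therefore satisfy
\begin{equation}\label{in:sing}
   \E\sum_i\exp(10\lambda^2\sv_i^2)\le\sqrt 2\,m .
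\end{equation}
By truncating the singular values at $1/2$, write
$$
   {\pi\over 2}DW(g)=A_1+A_2,\qquad \|A_1\|\le{1\over 2},\qquad
   \HS{A_2}^2=\sum_i\Big(\sv_i-{1\over 2}\Big)_+^2,
$$
where $A_1$ and $A_2$ are continuous functions of $g$. For $t\ge 0$ one
has
$$
  \Big(t-{1\over 2}\Big)_+^2\le\Big(t^2-{1\over 4}\Big)_+
  \le{1\over 10}\exp\Big(10\lambda^2\Big(t^2-{1\over 4}\Big)\Big).
$$
Together with $(\ref{in:sing})$, this gives
\begin{equation}\label{in:rest}
   \E\HS{A_2}^2\le{\sqrt 2\over 10}\,m\exp(-5\lambda^2/2)
   \le{m\over 4}\exp(-2\lambda^2).
\end{equation}

{\it Step 3: absorption.} By $(\ref{in:reduce})$ and Lemma \ref{lem:MP},
$$
  \delta\le\E\dist{A_1g'+A_2g'}{G}\le\E\dist{A_1g'}{G}+\E|A_2g'| .
$$
Remark \ref{rem:dom}(i), applied conditionally on $g$, shows that
$$
  \E\dist{A_1g'}{G}\le\E\dist{g'/2}{G}={\delta\over 2}.
$$
By $(\ref{in:rest})$, $\E|A_2g'|\le{1\over 2}\sqrt m\exp(-\lambda^2)$.
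Subtracting $\delta/2$ from both sides, one obtains $(\ref{in:goal})$.

{\it Step 4: the probability estimate.} Inclusion $(\ref{in:ellips})$,
for the coordinate projection $T$ of $\ell_2$ onto $\R^m$, reads
$\B\subseteq\sqrt{\pi/2}\,[-v_0,v_0]$. Hence
$m^{-1/2}\B\subseteq[-\bar v,\bar v]$. So, if
$\dist{\xi}{\sigma\lambda\bar v-C}\le\sigma/\sqrt m$, then
$\xi\le\sigma(\lambda+1)\bar v\le 2\sigma\lambda\bar v$. By
$(\ref{in:mean})$ and Markov's inequality, this condition fails with
probability at most $\sqrt m\exp(-\lambda^2)$. The same applies to
$-\xi$, and $(\ref{in:prob})$ follows.
\end{proof}

For covering mappings, the theorem takes the following form.

\begin{theorem}\label{thm:almost}
Let $C\subseteq\R^m$ be generating with constant $\kappa$ and let
$\epsilon\in(0,1)$. There is a symmetric convex body $Q\subseteq\B$, with
$\vol Q\ge(1-\epsilon)\vol\B$, having the following property. If
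$\Psi:X\rightrightarrows\R^m$ is $C$-covering with constant $\alpha$ and
$$
   \alpha_\epsilon={\alpha\over 80\,\kappa^2\sqrt{\log(3m/\epsilon)}},
$$
then
$$
  \forall x\in X,\ \forall r>0\ \ \exists u\in\ball{x}{r}
  \hbox{ such that }\Psi(x)+\alpha_\epsilon r\,Q\subseteq\Psi(u).
$$
In particular, this applies to every closed convex process $\Theta$ from
a Banach space into $\R^m$ which is everywhere defined, is Lipschitz with
constant $l$ and satisfies $(\ref{in:twopoint})$, with
$C=\Theta(\nullv)$ and $\kappa=\max\{1,l/\alpha\}$.
\end{theorem}

\begin{proof}
Put $\lambda=\sqrt{\log(3m/\epsilon)}\ge 1$, $v=4\lambda\bar v$ and
$Q=\B\cap[-v,v]$. A uniformly distributed point of $\B$ is $2$-dominated
by Remark \ref{rem:dom}(ii). By $(\ref{in:prob})$, it lies outside $Q$
with probability at most $2\sqrt m\,\epsilon/(3m)\le\epsilon$. Since
$|\alpha_\epsilon rv|\le\alpha r$, it remains to invoke
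$(\ref{in:link})$ and Proposition \ref{pro:process}.
\end{proof}

The next two examples show that the logarithm is necessary, and that
condition $(\ref{in:twopoint})$ alone would not suffice.

\begin{example}\label{ex:orthant}
Let $\Psi(x)=x+\R^m_+$, so that $\alpha=\kappa=1$. Suppose that
$aQ\subseteq\Psi(u)$, where $a>0$, $|u|\le 1$, $Q\subseteq\B$ and
$\vol Q\ge{1\over 2}\vol\B$. There is a set $J$ of at least $m/2$ indices
for which $|u_i|\le\sqrt{2/m}$. A uniform point $\zeta$ of $\B$ then
satisfies
$$
  \Prob\Big(\min_{i\in J}\zeta_i\ge-{\sqrt{2/m}\over a}\Big)
  \ge{1\over 2}.
$$
Write $\zeta=Rg/|g|$. As $m\to\infty$, one has $R\sqrt m/|g|\to 1$ and
$\min_{i\in J}g_i/\sqrt{2\log m}\to-1$ in probability. Hence
$a\le(1+o(1))/\sqrt{\log m}$.
\end{example}

\begin{example}\label{ex:domain}
Let $\X$ be the space of pairs $(t,A)$, with $t\in\R$ and $A$ a symmetric
$m\times m$ matrix, normed by $(t^2+\HS{A}^2)^{1/2}$. The closed convex
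process
$$
  \Theta(t,A)=\Big\{y\in\R^m:\
  0\preceq\begin{pmatrix}t&y^T\\ y&A\end{pmatrix}\Big\}
$$
is not everywhere defined. It satisfies $(\ref{in:twopoint})$ with
$\alpha=2^{-1/2}$, since $\pm y\in\Theta(1,yy^T)$ for $|y|=1$. Its
nonempty values are the ellipsoids $\sqrt t\,A^{1/2}\B$. If
$(t,A)\in\B$, then $(\det A)^{1/m}\le m^{-1/2}$ for these values, so their
volume is at most that of $m^{-1/4}\B$. None of them contains more than
a fraction $2^{-m}$ of a ball of radius $2m^{-1/4}$.
\end{example}

The dimension does not occur in $(\ref{in:mean})$, and $\bar v$ does not
depend on $\lambda$. These two features make a chaining argument
possible. The Gaussian width of a nonempty bounded set $S\subseteq\R^m$
is taken to be
$$
   w(S)=\E\sup_{y\in S}|\scal{g}{y}| .
$$

\begin{theorem}\label{thm:width}
There is a universal constant $K$ with the following property. Let
$C\subseteq\R^m$ be generating with constant $\kappa$, let
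$S\subseteq\R^m$ be nonempty and bounded, and let $U$ be a Haar
distributed orthogonal matrix. Then
$$
   \E\nu_C(US)\le K\kappa^2w(S)
$$
and
$$
   \Prob\big(\nu_C(US)>K\kappa^2\lambda\,w(S)\big)\le\exp(-\lambda^2),
   \quad\forall\lambda\ge 1 .
$$
For $C=\R^m_+$ one has $\E\nu_C(US)\ge w(S)$.
\end{theorem}

\begin{proof}
Put $w=w(S)$. One may assume $w>0$ and $S=-S$. Note that $|y|\le 2w$ for
$y\in S$, because $w\ge\sqrt{2/\pi}\,|y|$. It will be shown that
\begin{equation}\label{in:chain}
  \E\big(\nu_C(US)-80K_0\kappa^2\lambda w\big)_+
  \le 2\kappa w\exp(-\lambda^2),\quad\forall\lambda\ge 1,
\end{equation}
for a universal $K_0$. Both upper estimates then follow, with
$K=80K_0+2$. Since $\nu_C(\B)$ is finite, $\nu_C$ is Lipschitz for the
Hausdorff distance. So it suffices to treat finite sets $S$.

The majorizing measure theorem \cite{Tala87,Tala21} provides a universal
constant $L$ and subsets $S_n\subseteq S$, $n\ge 0$, such that $S_0$ is a
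singleton, $S_n$ has at most $2^{2^n}$ elements and
$$
   \max_{y\in S}\sum_{n\ge 0}2^{n/2}\dist{y}{S_n}
   \le L\,\E\max_{y\in S}\scal{g}{y}=Lw .
$$
One may take $S_n=S$ for large $n$. Let $\pi_n(y)$ be a point of $S_n$
nearest to $y$, let $\pi_{-1}(y)=\nullv$, and put
$z_n(y)=\pi_n(y)-\pi_{n-1}(y)$. Then
$$
  y=\sum_{n\ge 0}z_n(y),\qquad\sum_{n\ge 0}2^{n/2}|z_n(y)|\le K_0w,
  \qquad K_0=3L+2 .
$$
The set $Z_n$ of nonzero vectors $z_n(y)$, $y\in S$, has at most
$4^{2^n}$ elements, each of norm at most $4w$.

Let $\lambda_n=2^{1+n/2}\lambda$. For $z\in Z_n$ put
$\delta_{n,z}=\dist{Uz}{2|z|\lambda_n\bar v-C}$. As $C$ is generating,
there is $c_{n,z}\in C$ such that
$$
   Uz\le 2|z|\lambda_n\bar v+c_{n,z},\qquad
   |c_{n,z}|\le\kappa\,\delta_{n,z}.
$$
Summation along the chain of any $y\in S$ gives
$$
   Uy\le v:=4K_0\lambda w\,\bar v+\sum_n\sum_{z\in Z_n}c_{n,z}.
$$
Since $S$ is symmetric, $US\subseteq[-v,v]$. Therefore
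$\nu_C(US)\le 80K_0\kappa^2\lambda w+\kappa\sum_{n,z}\delta_{n,z}$.
The vector $Uz$ is $2|z|$-dominated, so $(\ref{in:mean})$ gives
$\E\delta_{n,z}\le 8w\exp(-\lambda_n^2)$. As
$\lambda_n^2\ge\lambda^2+3\cdot 2^n$ and $4e^{-3}<1/5$, one obtains
$$
  \E\sum_{n,z}\delta_{n,z}\le 8w\exp(-\lambda^2)\sum_{n\ge 0}5^{-2^n}
  \le 2w\exp(-\lambda^2).
$$
This proves $(\ref{in:chain})$.

For the orthant,
$$
  \nu_C(US)=\Big(\sum_{i=1}^m\sup_{y\in S}\scal{y}{U^Te_i}^2\Big)^{1/2}
  \ge{1\over\sqrt m}\sum_{i=1}^m\sup_{y\in S}|\scal{y}{U^Te_i}| .
$$
Each $U^Te_i$ is uniform on the sphere, so each term of the last sum has
mean $w/\E|g|\ge w/\sqrt m$.
\end{proof}

The section ends with a purely geometric consequence. By Steinhagen's
theorem \cite{Stei22}, a convex body in $\R^m$ of minimal width $\omega$
contains a ball whose radius has order $\omega/\sqrt m$. Bounding the
diameter does not improve this order, as $\B\cap\R^m_+$ shows. It does if
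a small part of the ball is allowed to stay outside.

\begin{corollary}
Let $D\subseteq\R^m$ be a convex body of minimal width $\omega$ and
diameter $\Delta$, and let $\epsilon\in(0,1)$. Then $D$ contains at least
a fraction $1-\epsilon$ of the volume of a ball of radius
$$
   {\omega^2\over 1080\,\Delta\sqrt{\log(3m/\epsilon)}}\,.
$$
\end{corollary}

\begin{proof}
Assume $\nullv\in D$, and let $C\subseteq\R^{m+1}$ be the cone generated
by $D\times\{\Delta\}$. Given $(y,t)\in\R^m\times\R$, use
$D-D\supseteq\omega\B$ to write $y=|y|(y_1-y_2)/\omega$ with
$y_1,y_2\in D$. The vector
$$
   v={|y|\over\omega}(y_1+y_2,2\Delta)+(\nullv,|t|)
$$
satisfies $v\pm(y,t)\in C$ and $|v|\le\sqrt 8\,(\Delta/\omega)|y|+|t|$.
So $C$ is generating with constant $\kappa=3\Delta/\omega$.

Let $\zeta$ be uniform in the unit ball of $\R^m$. By Remark
\ref{rem:dom}, $(\zeta,0)$ is $3$-dominated in $\R^{m+1}$. Apply
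$(\ref{in:prob})$ with $\lambda=\sqrt{\log(3m/\epsilon)}$, and write
$6\lambda\bar v=a(c,\Delta)$ with $a\ge 0$ and $c\in D$. Since
$2\sqrt{m+1}\le 3m$, with probability at least $1-\epsilon$ one has
$(\zeta,0)+a(c,\Delta)\in C$. This forces $a>0$ and means that
$c+\zeta/a\in D$. Finally,
$a\le 120\kappa^2\lambda/\Delta=1080\lambda\Delta/\omega^2$, and by
convexity the radius $1/a$ may be replaced by any smaller one.
\end{proof}


\section{Set-inclusion points and applications}\label{Sect:3}

\subsection{Set-inclusion points}

Following \cite{Uder15}, for $\Phi,\Psi:X\rightrightarrows\Y$ let
$$
   \Inc{\Phi}{\Psi}=\{x\in X:\ \Phi(x)\subseteq\Psi(x)\}.
$$
The violation of an inclusion will be measured by the shortest
translation which repairs it modulo $C$, namely by
$$
   \excC{A}{B}=\inf\{|v|:\ v\in\Y,\ A+v\subseteq B+C\}.
$$
The results of Section \ref{Sect:2} enter through the implication
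\begin{equation}\label{in:excnu}
   A\subseteq B+y+S\quad\Longrightarrow\quad
   \excC{A}{B}\le|y|+\nu_C(S).
\end{equation}
Throughout this section it is assumed that $X$ is complete, that $C$ is
generating with constant $\kappa$, and that $\Psi$ has closed graph and
is $C$-covering with constant $\alpha$. The first statement is the usual
iteration of coincidence point theory (see \cite{Arut07}), written for
${\rm exc}_C$.

\begin{proposition}\label{pro:iter}
Suppose that, for some $\beta\in[0,\alpha)$,
\begin{equation}\label{in:LipC}
  \excC{\Phi(x_1)}{\Phi(x_2)}\le\beta d(x_1,x_2),
  \quad\forall x_1,x_2\in X .
\end{equation}
Then
\begin{equation}\label{in:erbo}
  \dist{x}{\Inc{\Phi}{\Psi}}\le{\excC{\Phi(x)}{\Psi(x)}\over\alpha-\beta},
  \quad\forall x\in X .
\end{equation}
In particular, $\Inc{\Phi}{\Psi}\ne\varnothing$ if the right side is
finite at some point.
\end{proposition}

\begin{proof}
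Write $\chi(x)=\excC{\Phi(x)}{\Psi(x)}$. Let $\chi(x_0)<r<+\infty$, take
$\beta'\in(\beta,\alpha)$ and put $q=\beta'/\alpha$. Suppose that $x_k$
has been found, with $\chi(x_k)<q^kr$. Choose $v_k$ such that
$|v_k|<q^kr$ and $\Phi(x_k)+v_k\subseteq\Psi(x_k)+C$. By
$(\ref{in:Ccov})$ there is $x_{k+1}$ with
$$
  d(x_k,x_{k+1})\le|v_k|/\alpha,\qquad
  \Phi(x_k)+C\subseteq\Psi(x_{k+1}).
$$
Then $(\ref{in:LipC})$ gives
$\chi(x_{k+1})\le\beta d(x_k,x_{k+1})<q^{k+1}r$. The sequence so defined
converges to a point $\bar x$ with $d(x_0,\bar x)\le r/(\alpha-\beta')$.
By $(\ref{in:LipC})$ again, there are $y_k\to\nullv$ such that
$$
  \Phi(\bar x)+y_k\subseteq\Phi(x_k)+C\subseteq\Psi(x_{k+1}).
$$
As the graph of $\Psi$ is closed, $\bar x\in\Inc{\Phi}{\Psi}$. It remains
to let $r\to\chi(x_0)$ and $\beta'\to\beta$.
\end{proof}

From now on, $f:X\to\Y$ is Lipschitz with constant $\beta_0<\alpha$.

\begin{remark}
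For fixed $x$ and $v$, Proposition \ref{pro:iter} applies to
$\Phi(u)=\Psi(x)+f(x)-v+C-f(u)$. It shows that $\Psi+f$ is $C$-covering
with any constant in $(0,\alpha-\beta_0)$. Thus Theorem \ref{thm:almost}
withstands all Lipschitz perturbations below the conventional covering
constant, with the same body $Q$.
\end{remark}

The next theorem is a counterpart of \cite[Theorem 3.3]{Uder15} in which
no set-covering is assumed. In (i) the cone may have empty interior. In
(ii) the threshold does not involve the dimension.

\begin{theorem}\label{thm:inc}
{\rm (i)} Let $\Phi(x)=f(x)+T(x)\Omega$, where $\Omega$ is a nonempty
subset of the unit ball of $\ell_2$ and the Hilbert--Schmidt operators
$T(x):\ell_2\to\Y$ satisfy $\HS{T(x_1)-T(x_2)}\le\beta_1d(x_1,x_2)$. If
$$
   \beta:=\beta_0+\sqrt{\pi/2}\,\kappa\beta_1<\alpha,
$$
then $\Inc{\Phi}{\Psi}\ne\varnothing$, and $(\ref{in:LipC})$ and
$(\ref{in:erbo})$ hold.

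{\rm (ii)} Let $\Y=\R^m$, let $S\subseteq\R^m$ be nonempty and bounded,
and let $\Sigma:X\rightrightarrows\R^m$ have bounded values and satisfy
$$
   \Sigma(x_1)\subseteq\Sigma(x_2)+d(x_1,x_2)S,\quad\forall x_1,x_2\in X .
$$
Put $\Phi(x)=f(x)+U\Sigma(x)$, with $U$ Haar distributed. If
$\epsilon\in(0,1)$ and
$$
   \beta:=\beta_0+K\kappa^2w(S)\sqrt{\log(3/\epsilon)}<\alpha,
$$
then the same conclusions hold with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
In case (i),
$$
  \Phi(x_1)\subseteq\Phi(x_2)+f(x_1)-f(x_2)+(T(x_1)-T(x_2))(\B),
$$
so $(\ref{in:LipC})$ follows from $(\ref{in:excnu})$ and Theorem
\ref{thm:ellips}(i). In case (ii) it follows in the same way from Theorem
\ref{thm:width}, with $\lambda=\sqrt{\log(3/\epsilon)}$. In both cases
$\nu_C(\Phi(x)-f(x))$ is finite by Theorem \ref{thm:ellips}(i), and
$(\ref{in:excnu})$ gives
$$
  \excC{\Phi(x)}{\Psi(x)}\le\dist{f(x)}{\Psi(x)}+\nu_C(\Phi(x)-f(x))
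  <+\infty .
$$
Now Proposition \ref{pro:iter} applies.
\end{proof}

Theorem \ref{thm:main} bears most directly on inclusions which are only
required to hold with high probability. Let $\Y=\R^m$, let
$\xi=g/\sqrt m$ and, given matrices $A(x)\in\R^{m\times m}$ and
$\epsilon\in(0,1)$, define
$$
  {\mathcal R}_\epsilon=\big\{x\in X:\
  \Prob\big(f(x)+A(x)\xi\in\Psi(x)\big)\ge 1-\epsilon\big\}.
$$

\begin{theorem}\label{thm:chance}
Suppose that $\|A(x)\|\le\sigma(x)$ for all $x$, where $\sigma:X\to\R$ is
Lipschitz with constant $\beta_1$. Put
$\gamma=40\kappa^2\sqrt{\log(3m/\epsilon)}$. If
$\beta:=\beta_0+\gamma\beta_1<\alpha$, then
${\mathcal R}_\epsilon\ne\varnothing$ and
$$
  \dist{x}{{\mathcal R}_\epsilon}\le
  {\dist{f(x)}{\Psi(x)}+\gamma\,\sigma(x)\over\alpha-\beta},
  \quad\forall x\in X .
$$
\end{theorem}

\begin{proof}
Let $v=2\sqrt{\log(3m/\epsilon)}\,\bar v$, so that $|v|\le\gamma$. By
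Remark \ref{rem:dom}(i) and $(\ref{in:prob})$, for each $x$ the relation
$A(x)\xi\in-\sigma(x)v+C$ has probability at least $1-\epsilon$; this is
trivial if $\sigma(x)=0$. Condition $(\ref{in:Ccov})$ for the null vector
says that $\Psi(x)+C\subseteq\Psi(x)$. Therefore
$\Inc{\Phi}{\Psi}\subseteq{\mathcal R}_\epsilon$ for
$\Phi(x)=\{f(x)-\sigma(x)v\}$. This mapping satisfies $(\ref{in:LipC})$,
and $\excC{\Phi(x)}{\Psi(x)}\le\dist{f(x)}{\Psi(x)}+\gamma\sigma(x)$. The
assertion follows from Proposition \ref{pro:iter}.
\end{proof}

\subsection{Applications to exact penalization}

Given $\varphi:X\to\R$, consider the problem
$$
  \min\varphi(x)\quad\hbox{subject to}\quad\Phi(x)\subseteq\Psi(x).
  \leqno({\mathcal P})
$$
The error bound $(\ref{in:erbo})$ leads to an exact penalty through the
standard argument of F.H. Clarke \cite{Clar83}.

\begin{proposition}
Let $\Phi$ satisfy $(\ref{in:LipC})$ with $\beta<\alpha$, as in Theorem
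\ref{thm:inc}. Let $\bar x$ be a local solution of $({\mathcal P})$, near
which $\varphi$ is Lipschitz with constant $l_\varphi>0$. Then, for every
$l\ge l_\varphi/(\alpha-\beta)$, the point $\bar x$ is an unconstrained
local minimizer of
$$
   x\mapsto\varphi(x)+l\,\excC{\Phi(x)}{\Psi(x)} .
$$
\end{proposition}

\begin{proof}
Choose $r>0$ so that the optimality of $\bar x$ and the Lipschitz
estimate both hold on $\ball{\bar x}{3r}$. For $x\in\ball{\bar x}{r}$ and
$\eta\in(0,r)$, take a feasible point $x'$ with
$d(x,x')\le\dist{x}{\Inc{\Phi}{\Psi}}+\eta\le 2r$. By $(\ref{in:erbo})$,
$$
  \varphi(\bar x)\le\varphi(x')\le\varphi(x)
  +l\,\excC{\Phi(x)}{\Psi(x)}+l_\varphi\eta .
$$
Let $\eta\to 0$, and note that the penalty term vanishes at $\bar x$.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{thm:chance}, let $\varphi$ be
Lipschitz on $X$ with constant $l_\varphi$, and let $\bar x$ satisfy the
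noiseless constraint $f(\bar x)\in\Psi(\bar x)$. Then
$$
  \inf_{x\in{\mathcal R}_\epsilon}\varphi(x)\le\varphi(\bar x)+
  {40\,\kappa^2\,l_\varphi\,\sigma(\bar x)\over\alpha-\beta}
  \sqrt{\log(3m/\epsilon)} .
$$
When $A(\bar x)=\sigma(\bar x)I$, the number $\sigma(\bar x)$ is the root
mean square length of the noise. So the loss in the objective is at most
proportional to that length times $\sqrt{\log(3m/\epsilon)}$, and the
cone enters the estimate only through $\kappa$.
\end{remark}


\end{document}
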